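# Optimal Failure Exponents for Best Arm Identification with Random Resource Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Best Arm Identification with Resource Constraints (BAIwRC), every pull consumes random amounts of several limited resources. Existing guarantees inflate a Bernoulli cost of mean $d$ to order $1/\log(1/d)$, and pair the largest costs with the smallest reward gaps. We give an algorithm whose failure exponent depends instead on the cumulant generating function of each arm's own consumption. The exponent is never worse than the existing ones by more than a universal constant, and can be better by an unbounded factor. With $K$ arms, one budget $C$ and mean-cost complexity $H$, we show that the optimal exponent is $C\log(1+1/(H\log K))$ up to a factor $\Theta(\log^*K)$. This factor is necessary.

## 1 Introduction

Best arm identification (BAI) asks an agent to find the alternative of highest mean reward by sequential experimentation. When experiments differ in cost, the agent is limited by money or time rather than by a number of trials. The cost of a trial is often random and its law unknown, as when a cheap test occasionally triggers an expensive follow-up.

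Li and Cheung (2024) formalized this as the BAIwRC problem, with $K$ arms, reward gaps $\Delta_2\le\dots\le\Delta_K$ and budgets $C_1,\dots,C_L$. Their algorithm SH-RR fails with probability at most $O(LK\log K)\exp(-\Omega(\gamma^f/\log K))$, where

$$\gamma^f=\min_{\ell}\frac{C_\ell}{H^f_\ell},\qquad H^f_\ell=\max_{2\le k\le K}\frac{\sum_{j\le k}f_{\ell,(j)}}{\Delta_k^2}.\tag{1}$$

Here $f_{\ell,(1)}\ge\dots\ge f_{\ell,(K)}$ are the sorted *effective consumptions* of resource $\ell$. For a consumption $D\in[0,1]$ with mean $d$, three choices of $f$ have been established:

- **(F1)** $f=d$, if $D$ is deterministic (Li and Cheung, 2024).
- **(F2)** $f=e^2d$ for $d\ge e^{-2}$ and $f=2/\log(1/d)$ otherwise, for arbitrary $D$ (Li and Cheung, 2024).
- **(F3)** $f=d+4b/\log(1+4b^2/\sigma^2)$, if $|D-d|\le b$ and $\operatorname{Var}D\le\sigma^2$ (Li and Cheung, 2026).

These bounds charge every pull of every arm for its randomness, however small the gaps are. They also treat the closest competitors as the most expensive arms. How much of this pessimism belongs to the problem itself?

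This paper has three contributions. First, we design Ranked Doubling with Rations and Reserves (RD-RR), which needs no knowledge of the rewards or the consumption. Its exponent compares the cumulants of the $k$ *best* arms with $\Delta_k^2$ (Theorem 2). It recovers all three versions of (1) up to a constant. It improves on them by an unbounded factor under both deterministic and stochastic consumption.

Second, we find the rate that the mean consumptions alone can guarantee (Theorem 4). Let $H_\ell^{\det}$ be $H^f_\ell$ with $f=d$. If every $H_\ell^{\det}$ is at least $1/\lceil\log_2K\rceil$, the *deterministic* exponent of Li and Cheung holds, up to a constant, for *arbitrary stochastic* consumption. Below this threshold the exponent grows logarithmically in $1/H^{\det}_\ell$.

Third, we prove matching lower bounds. When lower bounds on the gaps are known, cumulants determine the minimax exponent up to constants for every consumption law (Theorem 5). The factor that RD-RR pays for not knowing the gaps cannot be uniformly reduced (Theorem 6). For one resource, the rate $C\log(1+1/(H^{\det}\log K))$ can be attained up to a factor $\Theta(\log^*K)$ and no better (Theorem 7).

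**Literature Review.** With unit costs, BAIwRC is fixed-budget BAI. There, Successive Rejects (Audibert et al., 2010) and Sequential Halving (Karnin et al., 2013) lose a factor $\log K$, which Carpentier and Locatelli (2016) proved necessary. Our lower bounds use the latter's device of flipping one arm's mean, together with the change-of-measure inequality of Kaufmann et al. (2016).

To our knowledge, (1) gives the best exponents known for general BAIwRC. Nouli et al. (2026), in a study of regret budgets, remove the factor $K$ from the prefactor. They also use non-uniform rations and a concentration bound for the total consumption of a phase. Xue et al. (2026) treat Pareto set identification with known deterministic costs, again through a sorted complexity. Kanarios et al. (2024) minimize expected cost at fixed confidence.

Several of our ingredients have precedents. Cutting an empirical ranking by cost rather than by count appears in the cost-aware halving of Ivkin et al. (2021), for known deterministic costs. Our reserves imitate confidence-based elimination (Even-Dar et al., 2006) at many confidence levels at once. Balagopalan et al. (2026) also hedge over confidence levels, to turn fixed-confidence algorithms into fixed-budget ones. The use of a cumulant generating function as an effective load is the effective bandwidth of queueing theory (Kelly, 1996).

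**Notation.** We write $[K]=\{1,\dots,K\}$ and $m=\lceil\log_2K\rceil$. Logarithms without a base are natural. The iterated logarithm $\log^*y$ is the number of logarithms needed to bring $y$ to at most 1.

## 2 Model

We use the model of Li and Cheung (2024). An instance $Q$ has $K\ge2$ arms and budgets $C_1,\dots,C_L$. A pull of arm $k$ returns an independent draw $(R_k;D_{1,k},\dots,D_{L,k})$ from an unknown law $\nu_k$. The coordinates may be arbitrarily dependent.

The reward has mean $r_k$ and satisfies $\mathbb Ee^{\lambda(R_k-r_k)}\le e^{\lambda^2/2}$ for all $\lambda$. The consumption $D_{\ell,k}$ lies in $[0,1]$ and has mean $d_{\ell,k}>0$. For the analysis we label the arms so that $r_1>r_2\ge\dots\ge r_K$. The gaps are $\Delta_k=r_1-r_k\le1$ for $k\ge2$, and $\Delta_1=\Delta_2$. When $L=1$ we drop the index $\ell$.

**Dynamics.** A strategy chooses each pull from past observations. It stops at an almost surely finite stopping time and outputs an arm $\psi$. We draw each arm's i.i.d. sequence of outcomes in advance, and write $\hat r_k(n)$ for the mean of the first $n$ rewards of arm $k$.

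**Objective.** The total consumption of each resource $\ell$ must be at most $C_\ell$ with certainty. Subject to this, the agent minimizes $\Pr(\text{fail})$, the probability that $\psi$ is not the best arm.

## 3 The RD-RR Algorithm

RD-RR takes two nonnegative sequences $w_1\ge w_2\ge\cdots$ and $v_1,v_2,\dots$, each with sum at most 1. We also set $w_0=v_0=1$. Let $T_1=e$ and $T_{j+1}=e^{T_j}$, and define

$$\iota(h)=\#\{j\ge1:T_j\le\sqrt h\}=\log^*h+O(1).$$

With $J_K=\iota(K^3)\ge1$, the **default weights** for $q,j\ge1$ are

$$w_q=\frac{\mathbf 1\{q\le m\}}{2m}+\frac1{2(q+2)\log_2^2(q+2)},\qquad v_j=\frac{\mathbf 1\{j\le J_K\}}{2J_K}+\frac1{2j(j+1)}.$$

Each budget $C_\ell$ is divided among the following accounts.

| Account | Initial balance | Threshold |
|---|---|---|
| Ration of phase $q\ge0$ | $w_qC_\ell/4$ | none |
| Small reserve $i\ge1$ | $2^{-i}C_\ell/4$ | $2^{-i}C_\ell/4$ |
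| Large reserve $j\ge1$ | $v_jC_\ell/4$ | $T_jC_\ell/32$ |

An account is *open* while its balance is at least 1, and *closed* otherwise. Only finitely many accounts are ever open.

**Algorithm 1 (RD-RR).**

1. *Phase 0.* Pull all arms in round-robin order, charging the phase-0 rations, while these rations are all open. Let $n_1$ be the number of completed rounds. If $n_1=0$, output any arm. Otherwise set $S_1=[K]$.
2. *Phase $q=1,2,\dots$* Let $n_q=2^{q-1}n_1$.
   - (a) Rank $S_q$ by decreasing $\hat r_k(n_q)$, and call the first arm the *leader*. Give arm $k$ the *score* $Z_k=n_q(\hat r_{\rm leader}(n_q)-\hat r_k(n_q))^2$.
   - (b) Take the arms in rank order, and pull each until it has $2n_q$ samples. Before each pull of arm $k$, select one account per resource. Use the phase-$q$ ration if it is open, and otherwise any open reserve with threshold at least $Z_k$. Charge the pull to the selected accounts. If some resource has no such account, the pull is *refused* and the phase ends.
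   - (c) Let $S_{q+1}$ be the set of arms ranked ahead of the refused arm, or $S_q$ if no pull was refused. If $|S_{q+1}|\le1$, output the leader.

Thus the sample size doubles in each phase, and the realized consumption decides how many arms survive. A ration is small and can be emptied by bad luck. The reserves then let an arm continue if the evidence against it, measured by its score, is weak.

**Claim 1.** *RD-RR respects every budget with certainty and stops almost surely.*

All proofs are in Appendix B.

## 4 Performance Guarantees of RD-RR

We first give a guarantee in terms of the **consumption laws**. For $x\ge0$, define

$$\varphi_{\ell,k}(x)=\log\mathbb E\exp(xD_{\ell,k}/C_\ell),\qquad\Phi_k(x)=\max_\ell\sum_{j=1}^k\varphi_{\ell,j}(x),$$

$$\gamma(Q)=\max\{x:\ \Phi_k(x)\le\Delta_k^2\text{ for }k=2,\dots,K\}.$$

The sum runs over the $k$ best arms, with no sorting by cost. Jensen's inequality and convexity of the exponential give

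$$xd_{\ell,k}/C_\ell\le\varphi_{\ell,k}(x)\le d_{\ell,k}(e^{x/C_\ell}-1).\tag{2}$$

Let $\tilde H_\ell=\max_{k\ge2}\Delta_k^{-2}\sum_{j\le k}d_{\ell,j}$, which is at most $H^{\det}_\ell$. By (2),

$$\min_\ell C_\ell\log(1+1/\tilde H_\ell)\le\gamma(Q)\le\min_\ell C_\ell/\tilde H_\ell,$$

with equality on the right for deterministic consumption.

**Theorem 2.** *Let $0<x\le\gamma(Q)$, and let $q\ge0$ be an integer with $\Phi_K(x)\le2^q\Delta_2^2$. If $w_qC_\ell\ge8$ for all $\ell$, then RD-RR satisfies*

$$\Pr(\text{fail})\le3KL\exp(-w_qx/72).$$

The algorithm does not know $x$ or $q$, so the bound holds for all admissible pairs at once. We call the least admissible $q$ for $x=\gamma(Q)$ the *depth* $q(Q)$. It is at most $\lceil\log_2(\Delta_K^2/\Delta_2^2)\rceil$. With the default weights, $1/w_q=O((q+2)\log^2(q+2))$ for all $q$, and $1/w_q\le2m$ for $q\le m$.

**Corollary 3.** *Use the default weights, and let $C_\ell\ge16m$ for all $\ell$. For each of (F1)–(F3) that applies to $Q$, we have $\gamma^f\le\gamma(Q)$ and*

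$$\Pr(\text{fail})\le3KL\exp\big(-\gamma^f/(144m)\big).$$

A budget condition of this order is implicit for SH-RR too, since it makes no pull when some $C_\ell<m$. Our constants are worse than those of Li and Cheung, and we have not optimized them. The next two examples, both with $L=1$, show that the gain in order is unbounded.

*Random consumption.* Let every arm consume $\mathrm{Bern}(d)$, and suppose $H^{\det}\ge1$. By (2), Theorem 2 applies with $q=m$ and $x=C\log(1+1/H^{\det})\ge C/(2H^{\det})$. As $d\to0$, both (F2) and (F3) give $\gamma^f=O(d\log(1/d))\,C/H^{\det}$. The exponent improves by a factor of order $1/(d\log(1/d))$.

*Deterministic consumption.* Take four arms with unit-variance Gaussian rewards, costs $(\varepsilon^2,\varepsilon^2,\varepsilon^2,1)$, and gaps $\Delta_2=\Delta_3=\varepsilon\le1/2$, $\Delta_4=1$. Then $\gamma(Q)=C/3$ and $q(Q)\le\lceil\log_2\varepsilon^{-2}\rceil$. For large $C$, RD-RR therefore has exponent $\Omega(C/\log^2(1/\varepsilon))$.

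In its first phase SH-RR pulls each arm a fixed number of times, at most $C$. It drops arm 1 if that arm's average is below $r_2$ and those of arms 2 and 3 are above $r_2$. For large $C$ this has probability at least $\frac14\Pr(\mathcal N(0,1)>\varepsilon\sqrt C)$. So the exponent of SH-RR is $O(\varepsilon^2C)$, and no sharper analysis of SH-RR could give Theorem 2.

*The prefactor.* The smaller prefactor of Nouli et al. (2026) can be had alongside our exponent. Run their algorithm and RD-RR on a third of each budget. If the outputs differ, run RD-RR on these two arms with the last third. Suppose $C_\ell\ge24$. By Theorem 2 with $q=0$, the failure probability is at most the smaller of those of the first two runs, plus $6Le^{-\gamma(Q)/216}$.

We now turn to guarantees in terms of the **mean consumptions**. Theorem 2 gives an exponent of order $\min_\ell w_qC_\ell\log(1+1/\tilde H_\ell)$. The reserves move the factor $w_q$ inside the logarithm.

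**Theorem 4.** *Let $H_\ell\ge\tilde H_\ell$, and let $q\ge1$ be an integer with $\sum_kd_{\ell,k}\le2^qH_\ell\Delta_2^2$ for all $\ell$. Put*

$$h_\ell=\frac{w_q}{H_\ell},\qquad\Gamma=\min_\ell\ v_{\iota(h_\ell)}\,C_\ell\log(1+h_\ell).$$

*If $C_\ell\min\{w_q,v_{\iota(h_\ell)}\}\ge16$ for all $\ell$, then RD-RR satisfies*

$$\Pr(\text{fail})\le\big(9K\log_2(2/\Delta_2)+2^{q+2}L\big)\exp(-\Gamma/2048).$$

The choice $H_\ell=H^{\det}_\ell$, $q=m$ always meets the first two conditions, because

$$\sum_kd_{\ell,k}\le\tfrac K2(d_{\ell,(1)}+d_{\ell,(2)})\le\tfrac K2H^{\det}_\ell\Delta_2^2.\tag{3}$$

With the default weights, $h_\ell$ then lies between $1/(2mH_\ell^{\det})$ and $1/(mH_\ell^{\det})$. If $mH_\ell^{\det}\ge1$ for all $\ell$, then $\iota(h_\ell)=0$ and

$$\Gamma\ge\frac1{4m}\min_\ell\frac{C_\ell}{H^{\det}_\ell}.$$

This is the deterministic exponent of Li and Cheung up to a constant, now for arbitrary stochastic consumption.

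## 5 Lower Bounds to $\Pr(\text{fail})$

In this section arm 1 need not be the best arm. The complexity terms of an instance are computed after ordering its arms by mean reward. The gap of the best arm is its distance to the runner-up.

**Every consumption law.** Fix budgets $C_\ell\ge2$, the law of each arm's consumption vector, and numbers $0<\Delta_1=\Delta_2\le\dots\le\Delta_K\le1/3$. Let $\mathcal Q$ be the class of instances with these budgets and consumption laws in which each arm $k$ has gap at least $\Delta_k$. Let $\gamma^*$ be the solution of

$$\max_\ell\sum_{k=1}^K\frac{\varphi_{\ell,k}(\gamma^*)}{\Delta_k^2}=1.$$

**Theorem 5.** *For every such class,*

$$\tfrac14e^{-9\gamma^*}\le\inf_{\text{strategy}}\ \sup_{Q\in\mathcal Q}\ \Pr(\text{fail})\le(K+3L)e^{-\gamma^*/10}.$$

*If all consumptions are Bernoulli and $H^*_\ell=\sum_kd_{\ell,k}/\Delta_k^2$, then*

$$\min_\ell C_\ell\log(1+1/H^*_\ell)\le\gamma^*\le\min_\ell C_\ell\log(1+2/H_\ell^*).\tag{4}$$

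An instance $Q$ with gaps exactly $\Delta_k$ has $\gamma^*\le\gamma(Q)$. So RD-RR is within a factor $O(1/w_{q(Q)})$ of the minimax exponent for strategies that know $\mathcal Q$.

Li and Cheung (2024) showed that $1/\log(1/d)$ in (F2) cannot be replaced by a function of $d$ of smaller order. Their argument fixes the gaps and lets $d\to0$, which agrees with (4). Formula (4) shows that the effect begins only when $H^*_\ell$ falls below a constant.

**The weights.** The summability of $(w_q)$ in Theorem 2 is necessary.

**Theorem 6.** *Let $a_0\ge a_1\ge\dots>0$ and $A=\sum_{q=1}^{K-1}a_q$. There are $K$ instances with $L=1$, whose outcome laws do not depend on $C$, such that every strategy satisfies, on at least one of them,*

$$\Pr(\text{fail})\ge\tfrac14\exp\big(-8\,a_{q(Q)}\,\gamma(Q)/A\big).$$

Letting $C\to\infty$, an exponent $a_{q(Q)}\gamma(Q)$ can hold for all instances and all $K$ only if $\sum_{q\ge1}a_q\le8$. Conversely, Theorem 2 attains it for large budgets whenever $\sum_{q\ge0}a_q\le1/72$. For instance, a loss of order $q\log^2q$ is attainable and a loss of order $q\log q$ is not. For a fixed $K$, we make no optimality claim at depths above $K-1$.

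**Mean consumptions.** The last result settles the stochastic setting with one resource, in the parametrization of Li and Cheung. Define

$$g(H)=\log\Big(1+\frac1{mH}\Big).$$

**Theorem 7.** *Let $L=1$.*

*(a) For every $H>0$, every $C\ge2$ and every strategy, some instance with $H^{\det}\le H$ has $\Pr(\text{fail})\ge\frac14\exp(-54\,Cg(H))$.*

*(b) As $K\to\infty$,*

$$\sup_{\text{strategy}}\ \inf_{\nu_1,\dots,\nu_K}\ \liminf_{C\to\infty}\ \frac{-\log\Pr(\text{fail})}{C\,g(H^{\det})}=\Theta\Big(\frac1{\log^*K}\Big),$$

*where a strategy may depend on $K$ and $C$. RD-RR with the default weights attains this order.*

Part (a) shows that $Cg(H)$ cannot be beaten at any value of $H$, even by a strategy that knows $H$. Part (b) gives the exact cost of achieving it for all $H$ at once. That cost is absent for deterministic consumption, by Corollary 3. It is also absent when $mH^{\det}\ge1$, by Theorem 4.

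## Appendix A. Auxiliary Results

**Lemma 8.** *For $k\ge2$ let $W_k(n)=n(\hat r_k(n)-\hat r_1(n)+\Delta_k)$. For all real $N,\varepsilon,t>0$,*

$$\Pr(\exists n\ge N:W_k(n)\ge\varepsilon n)\le e^{-N\varepsilon^2/4},\qquad\Pr(\exists n\le N:W_k(n)\ge t)\le e^{-t^2/(4N)}.$$

*Proof.* The process $\exp(\lambda W_k(n)-\lambda^2n)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever reaches $e^a$ with probability at most $e^{-a}$. Take $\lambda=\varepsilon/2$ for the first bound and $\lambda=t/(2N)$ for the second. ∎

**Lemma 9.** *Let $\nu_k$ and $\nu_k'$ be mutually absolutely continuous for each $k$, and let a strategy be feasible under either model. Let $t_k$ be its expected number of pulls of arm $k$ under $\nu$. Then $\sum_kt_k\mathbb E_{\nu_k}D_{\ell,k}\le C_\ell$ for all $\ell$. Moreover, if an event $E$ is determined at the stopping time and $\Pr_\nu(E)\ge1/2$, then*

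$$\Pr_{\nu'}(E)\ge\tfrac14\exp\Big(-2\sum_kt_k\,\mathrm{KL}(\nu_k,\nu_k')\Big).$$

*Proof.* The laws of any finite number of steps are equivalent, so feasibility under one model implies feasibility under the other. Wald's identity at truncated stopping times, followed by monotone convergence, gives the first assertion. In particular, each $t_k$ is finite.

Lemma 1 of Kaufmann et al. (2016) states that $\sum_kt_k\mathrm{KL}(\nu_k,\nu_k')$ is at least the binary divergence between $\Pr_\nu(E)$ and $\Pr_{\nu'}(E)$. That divergence is at least $\frac12\log(1/\Pr_{\nu'}(E))-\log2$. ∎

## Appendix B. Proofs

### B.1 Proof of Claim 1

The initial balances for resource $\ell$ sum to at most $C_\ell$. A pull consumes at most one unit of each resource and is charged only to open accounts, so no balance becomes negative.

A run that never stops pulls some arm infinitely often. Since mean consumptions are positive, its consumption would almost surely be infinite. ∎

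### B.2 Proof of Theorem 2

Let $F_{\ell,k}(n)$ be the total consumption of resource $\ell$ in the first $n$ outcomes of each of the arms $1,\dots,k$. Markov's inequality gives

$$\Pr(F_{\ell,k}(n)>\alpha C_\ell)\le\exp(-\alpha x+n\Phi_k(x)).\tag{5}$$

**Lemma 10.** *(i) If $F_{\ell,K}(M)\le C_\ell/4-1$ for all $\ell$, then $n_1\ge M$.*

*(ii) If $n_1\ge1$ and $\psi\ne1$, there is a phase $p\ge1$ in which $1\in S_p$, arm 1 is not the leader, and a pull is refused to arm 1 or to an arm ranked ahead of it.*

*Proof.* (i) Phase 0 uses only outcomes of index at most $n_1+1$, and it ends with some ration closed. Hence $F_{\ell,K}(n_1+1)>C_\ell/4-1$ for some $\ell$, so $n_1+1>M$.

(ii) Let $p$ be the last phase that is run with $1\in S_p$. If arm 1 were the leader, it would either be output or take part in phase $p+1$. So it is not the leader. If no pull were refused at or ahead of its rank, $S_{p+1}$ would contain both the leader and arm 1. Phase $p+1$ would then be run with arm 1, contradicting the choice of $p$. ∎

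Put $y=w_qx/72$, $N_k=\lceil4y/\Delta_k^2\rceil$ and $M=\lceil4y/(2^q\Delta_2^2)\rceil$. We exclude three kinds of events, for $k\ge2$ and $\ell\in[L]$.

1. $\hat r_k(n)\ge\hat r_1(n)$ for some $n\ge N_k$. By Lemma 8, this has probability at most $e^{-y}$.
2. $F_{\ell,k}(2N_k-2)>w_qC_\ell/8$. By (5) and $\Phi_k(x)\le\Delta_k^2$, this has probability at most $e^{-9y+8y}=e^{-y}$.
3. $F_{\ell,K}(M)>w_qC_\ell/8$. Since $\Phi_K(x)\le\min\{2^q\Delta_2^2,1\}$, we have $M\Phi_K(x)\le4y+1$. By (5), the probability is at most $e^{1-5y}$.

Their union has probability at most $((K-1)(L+1)+3L)e^{-y}\le3KLe^{-y}$.

Suppose that none of them occurs and that $\psi\ne1$. The budget condition gives

$$w_pC_\ell/4-1\ge w_qC_\ell/8\qquad\text{for }0\le p\le q.\tag{6}$$

So $n_1\ge M\ge1$ by Lemma 10(i). Take $p$ from Lemma 10(ii), and let $k\ge2$ be the largest index of an arm ranked ahead of arm 1 in phase $p$. Then $\hat r_k(n_p)\ge\hat r_1(n_p)$, so $n_p\le N_k-1$. Since $2^qn_1\ge N_2\ge N_k$, it follows that $p\le q$.

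At the refusal, the phase-$p$ ration of some resource $\ell$ is closed. It has been charged only for outcomes of arms in $[k]$ with index at most $2n_p\le2N_k-2$. By (6), $F_{\ell,k}(2N_k-2)>w_qC_\ell/8$. This is event 2, a contradiction. ∎

The proof uses no independence between an arm's reward and its consumption.

### B.3 Proof of Corollary 3

We first check that each choice of $f$ satisfies $\log\mathbb Ee^{D/f}\le1$. For (F1) this is an equality.

For (F2), we use $\log\mathbb Ee^{D/f}\le d(e^{1/f}-1)$. If $d<e^{-2}$, the right side is at most $\sqrt d$. Otherwise $1/f\le1$, and it is at most $2d/f<1$.

For (F3) with $\sigma>0$, write $f=d+c$. Bennett's bound states that $\log\mathbb Ee^{\theta(D-d)}\le(\sigma^2/b^2)(e^{\theta b}-1-\theta b)$ for $\theta\ge0$. Hence

$$\log\mathbb Ee^{(D-d)/c}\le\frac{\sigma^2}{b^2}\Big((1+4b^2/\sigma^2)^{1/4}-1\Big)\le1.$$

Convexity then gives $\log\mathbb Ee^{D/f}\le d/f+c/f=1$. The case $\sigma=0$ is (F1).

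By convexity again, $\log\mathbb Ee^{\theta D}\le\theta f$ for $0\le\theta\le1/f$. Take $x=\gamma^f$. Since gaps are at most 1, we have $x/C_\ell\le1/H^f_\ell\le1/f_{\ell,k}$, and so $\varphi_{\ell,k}(x)\le f_{\ell,k}/H^f_\ell$.

Summing gives $\Phi_k(x)\le\Delta_k^2$ for all $k\ge2$, so $x\le\gamma(Q)$. As in (3), it also gives $\Phi_K(x)\le\frac K2\Delta_2^2$. Apply Theorem 2 with $q=m$ and $w_m\ge1/(2m)$. ∎

### B.4 Proof of Theorem 4

Put $y=\Gamma/128$. We may assume $y\ge1$, since the bound is trivial otherwise.

**Step 1. One reserve for each resource.** Fix $\ell$ and drop it from the notation. We choose a reserve, with initial balance $\beta$ and threshold $z$, and a number $\theta\ge1$, such that

$$z\ge y,\qquad\theta(\beta-1)\ge y-1,\qquad4zH(e^\theta-1)\le\theta w_qC/8,\qquad\theta C\ge32y.\tag{7}$$

*Case $h<e^2$.* Take $\theta=1$ and the small reserve with $hC/128<z=\beta\le hC/64$. It exists because $h<8$. Here $y\le C\log(1+h)/128$ and $\log(1+h)\le\min\{h,4\}$, which give the first, second and fourth conditions. The third follows from $hH=w_q$ and $e-1<2$.

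*Case $j=\iota(h)\ge1$.* Take large reserve $j$ and $\theta=\log\sqrt h$. Then $T_j\le\sqrt h$ and $1\le\theta<T_j$. Since $\log(1+h)\le4\theta$, we have $y\le v_j\theta C/32$. Together with $\beta-1\ge v_jC/8$, this gives the first, second and fourth conditions. For the third,

$$4zHe^\theta=CT_jH\sqrt h/8\le ChH/8=w_qC/8.$$

**Step 2. Reward events.** We exclude the following events for every $k\ge2$.

- **(R1)** $\hat r_1(n)-\hat r_k(n)\le\Delta_k/2$ for some $n\ge4y/\Delta_k^2$.
- **(R2)** $W_k(n)\ge\sqrt{yn}$ for some $1\le n<4y/\Delta_2^2$.

By Lemma 8, (R1) has probability at most $e^{-y/4}$. For (R2), split the range of $n$ into at most $\log_2(8y/\Delta_2^2)$ blocks $[2^i,2^{i+1})$. By Lemma 8, each block contributes at most $e^{-y/8}$. The total over all $k$ is at most

$$K\log_2(16y/\Delta_2^2)\,e^{-y/8}\le9K\log_2(2/\Delta_2)\,e^{-y/16}.$$

**Step 3. Consumption events.** Again fix $\ell$. Let $M=\lceil4y/(2^q\Delta_2^2)\rceil$. Since $\sum_kd_k\le H\min\{2^q\Delta_2^2,1\}$, we have $M\sum_kd_k\le(4y+1)H\le5zH$. Also $C/4-1\ge3C/16$, because $C\ge16$. Markov's inequality, (2) and (7) give

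$$\Pr(F_{\ell,K}(M)>C/4-1)\le\exp\Big(-\frac{3\theta C}{16}+\frac{5\theta C}{32}\Big)\le e^{-y}.\tag{8}$$

For $1\le p\le q$, let $U_p=\{k\in[K]:n_p\Delta_k^2<4z\}$. This set is either empty or equal to $[k]$ for some $k\ge2$. Hence $n_p\sum_{k\in U_p}d_k\le4zH$.

Let $X_p$ be the consumption in phase $p$ by arms in $U_p$, with $X_p=0$ if the phase is not run. Let $Y_p=\max\{X_p-w_qC/8,\,0\}$.

The set $U_p$ is determined before phase $p$. The variable $X_p$ is at most the consumption in the next $n_p$ unseen outcomes of each arm in $U_p$. So, conditionally on the history before phase $p$,

$$\mathbb Ee^{\theta Y_p}\le1+\exp\big(4zH(e^\theta-1)-\theta w_qC/8\big)\le2.$$

Iterating over the phases and applying Markov's inequality gives

$$\Pr\Big(\sum_{p=1}^qY_p>\beta-1\Big)\le2^qe^{-\theta(\beta-1)}\le2^qe^{1-y}.\tag{9}$$

We exclude the events in (8) and (9) for all $\ell$. Their total probability is at most $2^{q+2}Le^{-y}$.

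**Step 4. No failure outside the excluded events.** Suppose that none of them occurs and that $\psi\ne1$. By Lemma 10(i), $n_1\ge M$. Take $p$ from Lemma 10(ii), and let $k\ge2$ be the leader of that phase.

Since (R1) does not occur, $n_p<4y/\Delta_k^2\le4y/\Delta_2^2$. Hence $p\le q$. Since (R2) does not occur,

$$0\le n_p(\hat r_k(n_p)-\hat r_1(n_p))\le W_k(n_p)<\sqrt{yn_p}.$$

So the score of arm 1 is below $y$. Scores are nondecreasing along the ranking, so the refused arm's score is also below $y$.

Let $\ell$ be a resource that causes the refusal. Its chosen reserve has threshold $z\ge y$, so that reserve must be closed. It has therefore been charged more than $\beta-1$ during phases $1,\dots,p$.

We claim that in each phase $p'\le p$, every arm with score at most $z$ lies in $U_{p'}$. Arm 1 lies in $U_{p'}$ because $n_{p'}\Delta_2^2<4y\le4z$. Now consider a surviving arm $i\notin U_{p'}$, so that $n_{p'}\Delta_i^2\ge4z\ge4y$. Since $1\in S_{p'}$ and (R1) does not occur, its score exceeds $n_{p'}\Delta_i^2/4\ge z$. This proves the claim.

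Suppose the reserve is charged in phase $p'$. Those charges come from arms with score at most $z$. They begin only after the ration has closed, and by (6) the ration has then been charged more than $w_qC/8$. Because pulls are made in rank order, the ration's charges also come from arms with score at most $z$.

All of these charges are counted in $X_{p'}$. So the reserve is charged at most $Y_{p'}$ in phase $p'$. Thus $\sum_{p'\le q}Y_{p'}>\beta-1$, which was excluded in (9). Adding the probabilities from Steps 2 and 3 proves the theorem. ∎

### B.5 Proof of Theorem 5

**Upper bound.** Let $y=2\gamma^*/5$. Pull arm $k$ exactly $N_k=\lceil y/\Delta_k^2\rceil$ times and output the empirically best arm. Abort if some resource has less than one unit left.

Abortion requires the planned pulls to consume more than $C_\ell/2$ of some resource $\ell$. We have $\sum_kN_k\varphi_{\ell,k}(\gamma^*)\le y+1$. By Markov's inequality, abortion has probability at most $Le^{-\gamma^*/2+y+1}\le3Le^{-\gamma^*/10}$.

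Let $i$ be the best arm and let $k\ne i$. Then $\delta=r_i-r_k\ge\max\{\Delta_i,\Delta_k\}$. The difference of the two planned averages is sub-Gaussian with variance proxy $1/N_i+1/N_k\le2\delta^2/y$. So arm $k$ ties or beats arm $i$ with probability at most $e^{-y/4}=e^{-\gamma^*/10}$. A union bound finishes this part.

**Lower bound.** Here and in the remaining proofs, rewards are Gaussian with variance 1 and independent of consumption.

Let $Q^{(0)}$ have means $r_1=0$, $r_2=-\Delta_2$, and $r_k=-\Delta_2-\Delta_k$ for $k\ge3$. Obtain $Q^{(1)}$ from it by changing $r_1$ to $-2\Delta_2$. For $i\ge2$, obtain $Q^{(i)}$ from $Q^{(0)}$ by changing $r_i$ to $\Delta_i$.

All these instances lie in $\mathcal Q$. For $i\ge1$, the mean of arm $i$ moves by at most $3\Delta_i$, and arm 1 is not best in $Q^{(i)}$.

Let $\ell$ attain the maximum in the definition of $\gamma^*$, and put $\lambda_k=\varphi_{\ell,k}(\gamma^*)$. Define a reference model $\tilde\nu$ with the rewards of $Q^{(0)}$. In it, the consumption vector of arm $k$ has density $\exp(\gamma^*D_{\ell,k}/C_\ell-\lambda_k)$ with respect to its original law.

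Let $t_k$ be the expected pull counts under $\tilde\nu$, and put $\Lambda=\sum_kt_k\lambda_k$. By Lemma 9,

$$0\le\sum_kt_k\mathrm{KL}(\tilde\nu_k,\nu^{(0)}_k)=\frac{\gamma^*}{C_\ell}\sum_kt_k\mathbb E_{\tilde\nu_k}D_{\ell,k}-\Lambda\le\gamma^*-\Lambda.$$

In particular $\Lambda\le\gamma^*$. The weights $\lambda_k/\Delta_k^2$ sum to 1, and the average of $t_k\Delta_k^2$ under these weights is $\Lambda$. So some $i\in[K]$ has $t_i\Delta_i^2\le\Lambda$. For this $i$,

$$\sum_kt_k\mathrm{KL}(\tilde\nu_k,\nu_k^{(i)})\le\gamma^*-\Lambda+\tfrac92\Lambda\le\tfrac92\gamma^*.$$

If $\Pr_{\tilde\nu}(\psi\ne1)\ge1/2$, Lemma 9 gives failure probability at least $\frac14e^{-2\gamma^*}$ on $Q^{(0)}$. Otherwise, applied to the event $\{\psi=1\}$, it gives at least $\frac14e^{-9\gamma^*}$ on $Q^{(i)}$.

**Bernoulli consumption.** The left inequality of (4) follows from (2). For the right one, write $\varphi_{\ell,k}(\gamma^*)=\log(1+a)$ with $a=d_{\ell,k}(e^{\gamma^*/C_\ell}-1)$. This cumulant is at most 1, so $a\le e-1$ and $\log(1+a)\ge a/2$. Dividing by $\Delta_k^2$ and summing gives $(e^{\gamma^*/C_\ell}-1)H^*_\ell\le2$ for every $\ell$. ∎

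### B.6 Proof of Theorem 6

Consider means $0,-\Delta_2,\dots,-\Delta_K$ with $0<\Delta_2\le\dots\le\Delta_K\le1/2$. *Flipping* arm $i\ge2$ changes its mean to $+\Delta_i$. The order of the arms becomes $i,1,\dots,i-1,i+1,\dots,K$. Consequently,

$$\text{after flipping }i,\text{ the arm of rank }k\ge2\text{ has gap at least }\Delta_{\max\{i,k\}}.\tag{10}$$

We use geometric costs. Li and Cheung (2024) used such costs to show that $\tilde H$ cannot simply replace $H^{\det}$ in their bound. Let consumption be deterministic, with $d_1=2^{1-K}$ and $d_k=2^{k-1-K}$ for $k\ge2$. Put $\Delta_k^2=d_k/2$ for $k\ge2$. Then $\sum_{j\le k}d_j=4\Delta_k^2$ for $k\ge2$, and the costs sum to 1.

Let $Q^{(1)}$ be the unflipped instance, and let $Q^{(i)}$ flip arm $i$. By (10), $\gamma(Q^{(i)})\ge C/4$. The two best arms of $Q^{(i)}$ are $\Delta_i$ apart and together cost at least $d_i=2\Delta_i^2$, so $\gamma(Q^{(i)})\le C/2$. Hence $\Phi_K(\gamma(Q^{(i)}))\le1/2=2^{K-i+1}\Delta_i^2$, which gives $q(Q^{(i)})\le K-i+1$.

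If the failure probability on $Q^{(1)}$ is at least $1/2$, we are done. Otherwise let $t_k$ be the expected pull counts on $Q^{(1)}$. Since $\sum_id_it_i\le C$, some $i\ge2$ has $d_it_i\le Ca_{K-i+1}/A$. The total divergence to $Q^{(i)}$ is $2\Delta_i^2t_i=d_it_i$. By Lemma 9, the failure probability on $Q^{(i)}$ is at least

$$\tfrac14\exp(-2Ca_{K-i+1}/A)\ge\tfrac14\exp\big(-8a_{q(Q^{(i)})}\gamma(Q^{(i)})/A\big).\qquad∎$$

### B.7 Proof of Theorem 7

**Part (a).** Let every arm consume $\mathrm{Bern}(d)$ with $d=\min\{1/2,H/(9K)\}$. Put $\Delta_k^2=kd/H$ for $k\ge2$. In every instance of the resulting class $\mathcal Q$, the $k$-th smallest gap is at least $\Delta_k$, so $H^{\det}\le H$. Moreover,

$$H^*=H\Big(1+\sum_{k=3}^K\frac1k\Big)\ge\frac{mH}3.$$

By (4), $\gamma^*\le C\log(1+6/(mH))\le6Cg(H)$. Theorem 5 now gives the claim.

**Part (b), attainability.** Write $H=H^{\det}$ and $h=w_m/H$, so that $h\ge1/(2mH)$.

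If $h\le K^3$, then $v_{\iota(h)}\ge1/(2J_K)$. Theorem 4 applies with $q=m$ and $\Gamma\ge Cg(H)/(4J_K)$.

If $h>K^3$, then $K<H^{-1/3}$. Take $x=C\log(1+1/(KH))$. By (2) and (3), $\Phi_K(x)\le\Delta_2^2$. So $x\le\gamma(Q)$, and Theorem 2 applies with $q=0$. Finally,

$$x\ge C\log(1+H^{-2/3})\ge\tfrac23C\log(1+1/H)\ge\tfrac23Cg(H).$$

In both cases the ratio in (b) is $\Omega(1/J_K)=\Omega(1/\log^*K)$.

**Part (b), impossibility.**

*Step 1. The base instance.* Put

$$J=\lfloor\tfrac12\log^*K\rfloor,\qquad b=\lfloor K^{1/(4J)}\rfloor,\qquad u_1=2\log(39J),\qquad u_{j+1}=e^{u_j}.$$

The iterated logarithm of $(u_{J+1}+1)^{4J}$ is $J+O(\log^*J)$. So for large $K$ we have $2\le u_{J+1}\le b$. Since $K\le b^{8J}$, we also have $m\le13J\log b$.

Arm 1 forms block 0. For $1\le j<J$, block $j$ consists of the arms $k$ with $b^{4j-4}<k\le b^{4j}$. Block $J$ consists of all remaining arms. Each arm in block $j$ consumes $\mathrm{Bern}(c_j)$, where $c_j=\varepsilon b^{-2j}$.

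Arm 1 has mean reward 0. Arm $k$ in block $j\ge1$ has mean $-\Delta_k$, where

$$s_k=c_j\max\{k,b^{4j-1}\},\qquad\Delta_k^2=u_js_k\log b.$$

These gaps are nondecreasing in $k$. Choose $\varepsilon\in(0,1)$ so small that $\Delta_K\le1/2$.

We record two estimates. For $k$ in block $j\ge1$, the total mean consumption of all earlier blocks is at most

$$\sum_{i<j}\varepsilon b^{2i}\le2\varepsilon b^{2j-2}\le2s_k/b.\tag{11}$$

Also,

$$\sum_{k\text{ in block }j}\frac{c_j}{\Delta_k^2}\ge\frac1{u_j\log b}\sum_{k=b^{4j-1}}^{b^{4j}}\frac1k\ge\frac1{u_j}.\tag{12}$$

*Step 2. The alternatives.* For an arm $i$ in block $j\ge1$, form $Q^{(i)}$ by making two changes. Flip arm $i$, and lower the mean consumption of every arm in block $j$ to $c_je^{-u_j}$.

By (10), to bound $H^{\det}(Q^{(i)})$ it suffices to bound, for each $k\ge i$, the sum of the $k$ largest mean consumptions divided by $\Delta_k^2$.

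- If $k$ is in block $j$, then (11) and $e^{u_j}\le b$ bound the sum by $2s_k/b+kc_je^{-u_j}\le3s_ke^{-u_j}$. Here $\Delta_k^2\ge s_k\log b$.
- If $k$ is in a later block $j'$, the sum is at most $2s_k/b+kc_{j'}\le2s_k$. Here $\Delta_k^2\ge e^{u_j}s_k\log b$.

Thus $H^{\det}(Q^{(i)})\le3e^{-u_j}/\log b$. It follows that $mH^{\det}(Q^{(i)})\le39Je^{-u_j}\le e^{-u_j/2}$, and so

$$g\big(H^{\det}(Q^{(i)})\big)\ge u_j/2.\tag{13}$$

*Step 3. Change of measure.* Fix $C$ and a strategy. Suppose that its failure probability on the base instance is below $1/2$. Let $t_k$ be its expected pull counts there, and let $\sigma_j$ be the expected consumption of block $j$.

Some $j\in[J]$ has $\sigma_j\le C/J$. By (12), some arm $i$ in that block has $t_i\Delta_i^2\le u_j\sigma_j$. We also have $\mathrm{KL}(\mathrm{Bern}(c),\mathrm{Bern}(ce^{-u}))\le cu$. So the total divergence to $Q^{(i)}$ is at most

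$$2t_i\Delta_i^2+u_j\sigma_j\le3u_jC/J.$$

By Lemma 9 and (13), the failure probability on $Q^{(i)}$ is at least

$$\tfrac14\exp\Big(-\frac{12}J\,C\,g\big(H^{\det}(Q^{(i)})\big)\Big).$$

If instead the failure probability on the base instance is at least $1/2$, the corresponding inequality holds for that instance.

There are finitely many instances, and their outcome laws do not depend on $C$. So one of them satisfies the inequality for an unbounded set of budgets. For that instance, the lower limit in (b) is at most $12/J=O(1/\log^*K)$. ∎
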